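# An intermixed iteration for pseudoconvex and semistrictly quasiconvex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saechou and Kangtunyakarn showed that two gradient-projection sequences, coupled by contractions, converge strongly when both objectives are convex. We delete one projection from each update and obtain the same conclusion, in any real Hilbert space, for pseudoconvex objectives with Lipschitz gradients and nonempty solution sets. Besides the usual bounds on the step sizes, the only parameter conditions are $\alpha_n\to0$ and $\sum\alpha_n=\infty$. No weak continuity of the gradients is assumed. If the projection is kept, the conclusion fails for a linear-fractional objective.

For semistrictly quasiconvex objectives, under the same remaining hypotheses, we prove strong convergence to stationary points in two further situations: when $\sum\alpha_n^2<\infty$, and when one objective is pseudoconvex and the product of the two contraction constants is at most $1/\sqrt2$. A counterexample shows that $1/\sqrt2$ cannot be increased. We apply the results to a linear-fractional split feasibility problem.

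**MSC:** 90C26; 47H09; 47J25

**Keywords:** Intermixed iteration; Pseudoconvex minimization; Quasiconvex minimization; Split feasibility problem

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space, $C\subseteq H$ a nonempty closed convex set, and $P_C$ the metric projection onto $C$. For a differentiable function $\varphi$, we study the problem

$$\text{minimize }\{\varphi(x):x\in C\}\tag{1}$$

and write $U_\varphi$ for its solution set. Suppose that $\varphi$ is convex, $\nabla\varphi$ is $L$-Lipschitz, $U_\varphi\ne\emptyset$ and $0<\lambda<2/L$. Then the gradient-projection iterates $x_{n+1}=P_C(x_n-\lambda\nabla\varphi(x_n))$ converge weakly, but possibly not in norm [1]. Moudafi's viscosity method [2] restores norm convergence by giving a vanishing weight to a contraction.

In 2011, Ceng, Ansari and Yao [3] built such a scheme on the nonexpansive mappings $T_n$ determined by

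$$P_C(I-\lambda_n\nabla\varphi)=s_nI+(1-s_n)T_n,\qquad s_n=\frac{2-\lambda_nL}{4}.\tag{2}$$

In 2015, Yao, Kang and Li [4] proposed intermixing two sequences, so that each supplies the viscosity term of the other. In 2019, Saechou and Kangtunyakarn [5] combined these ideas.

**Algorithm 1** ([5]) Let $f,g:H\to H$ be contractions, and define $T_n^i$ by (2) from $\varphi_i$, $L_i$ and $\lambda_n^i\in(0,2/L_i)$. Starting from $x_1,y_1\in C$, put

$$\begin{cases}x_{n+1}=(1-\mu_n)x_n+\mu_nP_C\big(\alpha_nf(y_n)+(1-\alpha_n)T_n^1x_n\big),\\ y_{n+1}=(1-\mu_n)y_n+\mu_nP_C\big(\alpha_ng(x_n)+(1-\alpha_n)T_n^2y_n\big).\end{cases}\tag{3}$$

Their main theorem concerns convex $\varphi_i$ with $\frac1{L_i}$-inverse strongly monotone gradients and $U_{\varphi_i}\neq\emptyset$. It assumes that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\mu_n>0$, $\lambda_n^i\to2/L_i$, and that $\{\alpha_n\},\{\mu_n\}\subseteq[0,1]$ have bounded variation. The proof also uses $\sup\mu_n<1$. The conclusion is strong convergence to the unique pair satisfying

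$$x^*=P_{U_{\varphi_1}}f(y^*),\qquad y^*=P_{U_{\varphi_2}}g(x^*).\tag{4}$$

For averaged mappings and convex problems, variation conditions are known to be avoidable [6, 7], and rates under error bounds are now available [8]. These analyses do not cover nonconvex objectives such as linear-fractional functions.

Without convexity, the closest results known to us are the following.

- Kiwiel and Murty [9] and Wang and Xiu [10] treat quasiconvex objectives in $\mathbb R^d$, with no viscosity term and hence no selection rule such as (4).
- Halpern and viscosity extragradient methods converge strongly for pseudomonotone operators [11, 12]. They evaluate the operator at least twice per step and assume that it is sequentially weakly continuous.
- Merchav and Sabach [13] give best-iterate rates for nonconvex bilevel problems.

Algorithm 1 itself does not extend to pseudoconvex objectives: in Example 1 it misses the point (4) for every admissible choice of parameters. We therefore remove the projection inside $T_n^i$. For a single convex problem, this one-projection form is classical; see [1, 7].

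**Algorithm 2** Let $\{\alpha_n\},\{\mu_n\}\subseteq[0,1]$ and $\lambda_n^i\ge0$. Starting from $x_1,y_1\in C$, put

$$\begin{cases}x_{n+1}=(1-\mu_n)x_n+\mu_nP_C\big(\alpha_nf(y_n)+(1-\alpha_n)x_n-\lambda_n^1\nabla\varphi_1(x_n)\big),\\ y_{n+1}=(1-\mu_n)y_n+\mu_nP_C\big(\alpha_ng(x_n)+(1-\alpha_n)y_n-\lambda_n^2\nabla\varphi_2(y_n)\big).\end{cases}\tag{5}$$

Our aim is to prove strong convergence of (5) without convexity. We always assume Lipschitz gradients, nonempty solution sets, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and the usual step bounds. Theorem 1 gives the conclusion (4) for all pseudoconvex objectives, even when the demiclosedness principle fails (Example 2). It also gives strong convergence to stationary points for semistrictly quasiconvex objectives, under any one of three additional conditions. In particular, it suffices that one objective be pseudoconvex and that the contraction constants satisfy $a_fa_g\le1/\sqrt2$. Theorem 2 shows that this bound is best possible.

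## 2 Preliminaries

Recall that, for $u\in C$ and $z\in H$,

$$u=P_Cz\iff\langle z-u,q-u\rangle\le0\quad\text{for all }q\in C.\tag{6}$$

We call $\varphi$ *$L$-smooth on $C$* if it is Fréchet differentiable at every point of $C$ and $\nabla\varphi$ is $L$-Lipschitz on $C$, with $L>0$. In that case

$$|\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle|\le\tfrac L2\|y-x\|^2,\qquad x,y\in C.\tag{7}$$

Put $S_\varphi(c)=\{x\in C:\varphi(x)\le c\}$. A point $x\in C$ is *stationary* if $\langle\nabla\varphi(x),q-x\rangle\ge0$ for all $q\in C$. We write $X\lesssim Y$ for $X\le MY$ with a constant $M$, and $X\asymp Y$ if also $Y\lesssim X$.

**Definition 1** An $L$-smooth function $\varphi$ on $C$

(a) is *quasiconvex* if every $S_\varphi(c)$ is convex;

(b) is *semistrictly quasiconvex* if it is quasiconvex and $\varphi(y)<\varphi(x)$ implies $\varphi(x+t(y-x))<\varphi(x)$ for $0<t\le1$;

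(c) is *pseudoconvex* if $\varphi(y)<\varphi(x)$ implies $\langle\nabla\varphi(x),y-x\rangle<0$;

(d) has the *Sard property* if its set of values at stationary points has empty interior.

Convex functions are pseudoconvex, and pseudoconvex functions are semistrictly quasiconvex [14]. Every stationary point of a pseudoconvex function is a minimizer, so such a function has the Sard property.

The first lemma collects standard facts.

**Lemma 1** *Let $\varphi$ be $L$-smooth and semistrictly quasiconvex on $C$, with $U_\varphi\ne\emptyset$.*

(a) *If $x,q\in C$ and $\varphi(q)\le\varphi(x)$, then $\langle\nabla\varphi(x),q-x\rangle\le0$.*

(b) *If $x\notin U_\varphi$ is stationary, then $\langle\nabla\varphi(x),q-x\rangle=0$ for all $q\in C$.*

(c) *For each $u\in H$, the map $c\mapsto P_{S_\varphi(c)}u$ is norm continuous on $[\min_C\varphi,\infty)$.*

*Proof* For (a), differentiate $\varphi(x+t(q-x))\le\varphi(x)$ at $t=0$.

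Fix $w\in U_\varphi$. In (b), the point $w+t(q-w)$ has a smaller value than $x$ for small $t>0$. By (a),
$$(1-t)\langle\nabla\varphi(x),w-x\rangle+t\langle\nabla\varphi(x),q-x\rangle\le0.$$
Both terms are nonnegative, so both vanish.

For (c), put $u_c=P_{S_\varphi(c)}u$ and $d(c)=\|u-u_c\|$. By (6), $\|u_c-u_{c'}\|^2\le d(c)^2-d(c')^2$ for $c<c'$. It therefore suffices to show that the nonincreasing function $d$ is continuous. If $c_k\downarrow c$, a weak cluster point of $\{u_{c_k}\}$ lies in $S_\varphi(c)$, so $d(c)\le\lim d(c_k)$. If $c>\min_C\varphi$, then $\varphi(u_c+t(w-u_c))<c$ for $0<t\le1$, and letting $t\downarrow0$ gives $d(c-)\le d(c)$. □

The next lemma is a perturbed form of the descent and quasi-Fejér estimates of [9, 10].

**Lemma 2** *Let $\varphi$ be as in Lemma 1. Let $x\in C$, $w\in H$, $\lambda>0$ and $\mu\in(0,1]$, with $\mu\lambda L\le2(1-\sigma)$ for some $\sigma\in(0,1)$. Put*
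$$d=P_C(x+w-\lambda\nabla\varphi(x))-x,\qquad x^+=x+\mu d,\qquad Z=\langle w-\lambda\nabla\varphi(x),d\rangle.$$
*Then $Z\ge\|d\|^2$ and*

$$\frac\lambda\mu\big(\varphi(x^+)-\varphi(x)\big)\le-\frac\sigma2Z+\frac{\|w\|^2}{2\sigma}.\tag{8}$$

*Moreover, for $q\in S_\varphi(\varphi(x))$,*

$$\|x^+-q\|^2\le\|x-q\|^2+2\mu\langle w,x-q\rangle+2\mu Z.\tag{9}$$

*Proof* By (6), every $q\in C$ satisfies
$$\langle d,x+d-q\rangle\le Z+\langle w-\lambda\nabla\varphi(x),x-q\rangle.$$
Taking $q=x$ gives $Z\ge\|d\|^2$. Since $\|x^+-q\|^2\le\|x-q\|^2+2\mu\langle d,x+d-q\rangle$, the same inequality and Lemma 1(a) give (9).

By (7), the left side of (8) is at most $\langle w,d\rangle-Z+(1-\sigma)\|d\|^2$. Now use $\langle w,d\rangle\le\frac\sigma2\|d\|^2+\frac1{2\sigma}\|w\|^2$. □

For $0<\beta<1$, define $\kappa_j=\kappa_j(\beta)$ by the binomial series

$$(1-\zeta)^\beta=1-\sum_{j\ge1}\kappa_j\zeta^j,\qquad|\zeta|\le1.\tag{10}$$

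Then $\kappa_j>0$, $\sum\kappa_j=1$ and $\kappa_j\asymp j^{-1-\beta}$.

The constant $1/\sqrt2$ comes from the following inequality for a discrete half-derivative. It is a multiplier inequality in the spirit of Zames and Falb [15], and its proof uses the sector condition from the theory of nonsymmetric Dirichlet forms [16].

**Lemma 3** *Let $\Psi:H\to H$ be $\frac1{\sqrt2}$-Lipschitz with $\Psi(0)=0$, and take $\beta=\frac12$ in (10). Every finitely supported sequence $\{u_k\}_{k\in\mathbb Z}$ in $H$ satisfies*

$$\sum_{k\in\mathbb Z}\sum_{j\ge1}\kappa_j\langle\Psi(u_k)-u_k,u_k-u_{k-j}\rangle\le0.\tag{11}$$

*Proof* Put $(Du)_k=\sum_j\kappa_j(u_k-u_{k-j})$ and $w_k=\Psi(u_k)$. The quadratic form
$$\mathcal E(u)=\sum_k\langle u_k,(Du)_k\rangle=\frac12\sum_{k,j}\kappa_j\|u_k-u_{k-j}\|^2$$
satisfies $\mathcal E(w)\le\frac12\mathcal E(u)$.

In the complexification of $H$, let $\hat u(\xi)=\sum_ku_ke^{\mathrm ik\xi}$. Then $\widehat{Du}=\chi\hat u$, where $\chi(\xi)=(1-e^{\mathrm i\xi})^{1/2}$. Since $|\arg\chi|\le\pi/4$, we have $|\chi|\le\sqrt2\operatorname{Re}\chi$. Parseval's identity gives $\mathcal E(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\chi\,\|\hat u\|^2\,d\xi$, and then
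$$\sum_k\langle w_k,(Du)_k\rangle\le\frac1{2\pi}\int_{-\pi}^{\pi}|\chi|\,\|\hat w\|\,\|\hat u\|\,d\xi\le\sqrt{2\,\mathcal E(w)\mathcal E(u)}\le\mathcal E(u).$$
This is (11). □

**Lemma 4** *Let $\varphi$ be as in Lemma 1, and let $\Psi:H\to H$ be $\frac1{\sqrt2}$-Lipschitz. For $t\ge\min_C\varphi$, let $x(t)$ be the fixed point of $P_{S_\varphi(t)}\Psi$. Then the set of $t$ for which $x(t)$ is stationary and $\varphi(x(t))=t$ has empty interior.*

*Proof* After a translation, we may assume that $\Psi(0)=0$. The map $x(\cdot)$ is continuous by Lemma 1(c), because
$$(1-2^{-1/2})\|x(t)-x(s)\|\le\|P_{S_\varphi(t)}\Psi(x(s))-P_{S_\varphi(s)}\Psi(x(s))\|.$$
Put $v(t)=\Psi(x(t))-x(t)$, and suppose that the set in question contains an open interval.

On this interval $x(\cdot)$ is injective, whereas $P_C\Psi$ has only one fixed point. By (6), there are $t_0$ in the interval and $q\in C$ with $\langle v(t_0),q-x(t_0)\rangle>0$. Hence there are a subinterval $[t_0,t_0+l]$ and constants $\delta,R>0$ such that $l\le LR^2/2$ and
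$$\langle v(t),q-x(s)\rangle\ge\delta,\qquad\|q-x(s)\|\le R\qquad(t_0\le s,t\le t_0+l).$$

For $s<t$ in this subinterval, put $\theta=R^{-1}\sqrt{2(t-s)/L}\le1$. By Lemma 1(b) and (7), the point $x(s)+\theta(q-x(s))$ lies in $S_\varphi(t)$. Thus (6) gives

$$\langle v(t),x(t)-x(s)\rangle\ge\delta\theta\gtrsim\sqrt{t-s}.\tag{12}$$

Apply (11) to $u_k=x(t_0+kl/n)$ for $1\le k\le n$, with $u_k=0$ otherwise. We obtain
$$\sum_{k=1}^n\sum_{j<k}\kappa_j\langle\Psi(u_k)-u_k,u_k-u_{k-j}\rangle\le\sum_{k=1}^n\Big(\sum_{j\ge k}\kappa_j\Big)\|\Psi(u_k)-u_k\|\,\|u_k\|\lesssim\sqrt n.$$
By (12), the left side is $\gtrsim\sum_{j<n}(n-j)j^{-3/2}\sqrt{j/n}\gtrsim\sqrt n\log n$. This is impossible for large $n$. □

## 3 Main results

**Theorem 1** *For $i=1,2$, let $\varphi_i$ be $L_i$-smooth and semistrictly quasiconvex on $C$, with $U_{\varphi_i}\ne\emptyset$. Let $f,g:H\to H$ be contractions with constants $a_f,a_g\in[0,1)$. Let $\{x_n\},\{y_n\}$ be generated by (5), where*

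(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\liminf\mu_n>0$, $\liminf\lambda_n^i>0$ and $\limsup\mu_n\lambda_n^i<2/L_i$ for $i=1,2$.*

*Suppose that at least one of the following holds:*

(A) *both objectives have the Sard property;*

(B) *$\sum\alpha_n^2<\infty$;*

(C) *one objective has the Sard property and $a_fa_g\le1/\sqrt2$.*

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to stationary points $x^*$ of $\varphi_1$ and $y^*$ of $\varphi_2$, and*
$$x^*=P_{S_{\varphi_1}(\varphi_1(x^*))}f(y^*),\qquad y^*=P_{S_{\varphi_2}(\varphi_2(y^*))}g(x^*).$$
*In particular, if both objectives are pseudoconvex, then* (i) *and* (ii) *alone give strong convergence to the pair (4).*

*Proof* We work in the Hilbert space $H\times H$, where $\Phi(x,y)=(f(y),g(x))$ is a contraction with constant $a=\max\{a_f,a_g\}$. Put
$$z_n=(x_n,y_n),\quad v_n=\Phi(z_n)-z_n,\quad c_n=(c_n^1,c_n^2)=(\varphi_1(x_n),\varphi_2(y_n)),\quad F_n=c_n^1+c_n^2.$$
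On $\mathbb R^2$ we use the componentwise order and the norm $|c|=|c^1|+|c^2|$.

When $c^i\ge\min_C\varphi_i$ for both $i$, let $S(c)=S_{\varphi_1}(c^1)\times S_{\varphi_2}(c^2)$, and let $p(c)$ be the fixed point of $P_{S(c)}\Phi$. As in the proof of Lemma 4, $p$ is continuous.

After discarding finitely many indices, we may assume that $\mu_n$ and $\lambda_n^i$ lie between positive constants and that Lemma 2 applies with a fixed $\sigma$. Apply it to each update, with $w$ the corresponding component of $\alpha_nv_n$, and denote the resulting quantities by $d_n^i$ and $Z_n^i$. By (8), there is a constant $K$ such that

$$c_{n+1}^i\le c_n^i-\frac2KZ_n^i+K\alpha_n^2\|v_n\|^2.\tag{13}$$

Together with (9), this gives, for $q\in S(c_n)$,

$$\|z_{n+1}-q\|^2+KF_{n+1}\le\|z_n-q\|^2+KF_n+2\mu_n\alpha_n\langle v_n,z_n-q\rangle+2K^2\alpha_n^2\|v_n\|^2.\tag{14}$$

Since $\Phi$ is a contraction, every $q\in H\times H$ satisfies

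$$\langle v_n,z_n-q\rangle\le-(1-a)\|z_n-q\|^2+\langle\Phi(q)-q,z_n-q\rangle.\tag{15}$$

*Step 1: the sequence $\{z_n\}$ is bounded.* Fix $q\in U_{\varphi_1}\times U_{\varphi_2}$ and put $E_n=\|z_n-q\|^2+KF_n$. Note that $\|v_n\|\le2\|z_n-q\|+\|\Phi(q)-q\|$. By (14), (15) and $\alpha_n\to0$, there is $R$ such that, for large $n$, we have $E_{n+1}\le E_n$ whenever $\|z_n-q\|\ge R$. If $\|z_n-q\|\le R$, then (7) and (14) bound $E_{n+1}$ by a constant. Hence $\{E_n\}$ is bounded above. Since $\{F_n\}$ is bounded below, $\{z_n\}$ is bounded, and so are $\{v_n\}$ and $\{c_n\}$.

*Step 2: an estimate between two levels.* Let $c^-\le c_n\le c^+$, with $c^\pm$ in the domain of $p$. Put
$$q=p(c^-),\qquad q'=p(c^+),\qquad W_k=\|z_k-q\|^2+K\big(F_k-(c^-)^1-(c^-)^2\big).$$
Since $z_n\in S(c^+)$, (6) and (15) give $\langle v_n,z_n-q'\rangle\le-(1-a)\|z_n-q'\|^2$. Replacing $q'$ by $q$ in this inequality costs $O(\|q-q'\|)$. Also, $0\le W_n-\|z_n-q\|^2\le K|c^+-c^-|$. Since $q\in S(c_n)$, (14) yields

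$$W_{n+1}\le\big(1-2(1-a)\mu_n\alpha_n\big)W_n+M\alpha_n\big(\|q-q'\|+|c^+-c^-|+\alpha_n\big).\tag{16}$$

Here $M$ depends only on $K$, $\Phi$ and a bound for $z_n,q,q'$. This one-step estimate does not use (i).

*Step 3: nearly constant values force convergence.* Suppose that $\bar c\in\mathbb R^2$ and indices $k_j<n_j$ satisfy

$$k_j\to\infty,\qquad\sum_{n=k_j}^{n_j-1}\alpha_n\to\infty,\qquad\max_{k_j\le n\le n_j}|c_n-\bar c|\to0.\tag{17}$$

We claim that $z_{n_j}\to p(\bar c)$, and that the $i$th component of $p(\bar c)$ is a stationary point of $\varphi_i$ with value $\bar c^{\,i}$.

For each $j$, let $c^-$ and $c^+$ be the componentwise minimum and maximum of $c_n$ on $[k_j,n_j]$. Then $q,q'\to p(\bar c)$ as $j\to\infty$. Put $b_n=2(1-a)\mu_n\alpha_n$. By (16), there are $\varepsilon_j\to0$ such that $W_{n+1}\le(1-b_n)W_n+b_n\varepsilon_j$ for $k_j\le n<n_j$. Therefore, for large $j$,
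$$\|z_{n_j}-q\|^2\le W_{n_j}\le\varepsilon_j+W_{k_j}\exp\Big(-\sum_{n=k_j}^{n_j-1}b_n\Big)\to0.$$
Thus $z_{n_j}\to p(\bar c)$, and continuity gives the assertion about the values.

By (13) and (17), $\|d_{n_j-1}^i\|^2\le Z_{n_j-1}^i\to0$. Hence also $z_{n_j-1}\to p(\bar c)$. For $u\in C$, (6) gives
$$\big\langle d_n^1-\alpha_n(f(y_n)-x_n)+\lambda_n^1\nabla\varphi_1(x_n),\,u-x_n-d_n^1\big\rangle\ge0.$$
Dividing by $\lambda_n^1$ and passing to the limit along $n=n_j-1$ proves stationarity of the first component. The second is treated in the same way.

If $c_n\to\bar c$, then (17) holds with $n_j=j$ and with $k_j\to\infty$ sufficiently slowly, and the theorem follows. It remains to prove that $\{c_n\}$ converges.

*Step 4: upcrossings.* We use an upcrossing argument, as is customary with Sard conditions in stochastic approximation [17]. By (13) and Step 1, there is $M_1\ge1$ with

$$c_{n+1}^i\le c_n^i+M_1\alpha_n^2.\tag{18}$$

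Let $\liminf c_n^1<t<\limsup c_n^1$. We show that (17) holds for some $\bar c$ with $\bar c^{\,1}=t$.

Fix a large integer $j$ and put $\varepsilon=1/(M_1j^2(j+1))$. Choose indices $j\le k<l$ such that $\alpha_n\le\varepsilon$ for $n\ge k$ and
$$c_k^1\le t-\tfrac1j,\qquad c_l^1\ge t,\qquad t-\tfrac1j<c_n^1<t\quad(k<n<l).$$
By (18), $|c_n^1-t|\le2/j$ on $[k,l]$, and $\sum_{n=k}^{l-1}\alpha_n\ge j(j+1)$. So there are $k=l_0<l_1<\dots<l_j\le l$ such that the sum of $\alpha_n$ over each $[l_{r-1},l_r)$ lies in $[j,j+1]$. In particular, $M_1\sum_{n=k}^{l_j-1}\alpha_n^2\le1/j$.

Let $\Delta$ be the diameter of the range of $\{c_n^2\}$. The sequence $c_n^2-M_1\sum_{s=k}^{n-1}\alpha_s^2$ is nonincreasing, and it drops by at most $\Delta+1$ on $[l_0,l_j]$. On one of the blocks $[l_{r-1},l_r]$ it therefore drops by at most $(\Delta+1)/j$. On that block, $c_n^2$ oscillates by at most $(\Delta+2)/j$. Call this block $[k_j,n_j]$, and pass to a subsequence along which $c_{k_j}^2$ converges. This gives (17).

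The same argument applies with the two components exchanged.

*Step 5: conclusion.* By Steps 3 and 4, every number strictly between $\liminf c_n^i$ and $\limsup c_n^i$ is the value of $\varphi_i$ at a stationary point. Thus $\{c_n^i\}$ converges whenever $\varphi_i$ has the Sard property. This settles (A).

Under (B), both sequences converge by (18), since they are bounded below.

Under (C), we may assume that $\varphi_2$ has the Sard property, so that $c_n^2$ tends to some $\bar c^{\,2}$. The mapping $\Psi=f\circ P_{S_{\varphi_2}(\bar c^{\,2})}\circ g$ is $\frac1{\sqrt2}$-Lipschitz. The first component of $p(t,\bar c^{\,2})$ is the fixed point of $P_{S_{\varphi_1}(t)}\Psi$. If $\{c_n^1\}$ diverged, Steps 3 and 4 would make this point stationary with value $t$ for all $t$ in an interval, contrary to Lemma 4.

Finally, pseudoconvex objectives satisfy (A), and their stationary points are minimizers. This gives (4). □

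**Remark 1** When $C=H$, scheme (3) is scheme (5) with the steps $4(1-\alpha_n)\lambda_n^i/(2+\lambda_n^iL_i)$. Theorem 1 then applies to Algorithm 1 itself, provided that $\sup\mu_n<1$.

Without pseudoconvexity, the limits need not be minimizers. For instance, take $\varphi_i(x)=x^3$ on $[-1,1]$, $f=g=0$ and $x_1=y_1=0$.

**Corollary 1** *Let $\varphi$ be as in Lemma 1, let $f$ be a contraction with constant $a$, and let $x_1\in C$ and*

$$x_{n+1}=(1-\mu_n)x_n+\mu_nP_C\big(\alpha_nf(x_n)+(1-\alpha_n)x_n-\lambda_n\nabla\varphi(x_n)\big),\tag{19}$$

*with parameters satisfying* (i) *and* (ii). *Suppose that $\varphi$ has the Sard property, or that $\sum\alpha_n^2<\infty$, or that $a\le1/\sqrt2$. Then $\{x_n\}$ converges strongly to a stationary point $x^*=P_{S_\varphi(\varphi(x^*))}f(x^*)$.*

*Proof* Take $g=f$, $\varphi_1=\varphi_2=\varphi$ and $y_n=x_n$. The first two cases are (A) and (B). In the third case, any $\bar c$ produced by Step 4 has the form $(t,t)$, and both components of $p(t,t)$ equal the fixed point of $P_{S_\varphi(t)}f$. By Step 3 and Lemma 4, $\{\varphi(x_n)\}$ converges, and Step 3 gives the result. □

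We now show that $1/\sqrt2$ is sharp in both statements. The objective below is a quasiconvex analogue of Whitney's function that is not constant on an arc of critical points [18]. Our arc is a screw line in the sense of von Neumann and Schoenberg [19].

**Theorem 2** *Let $a_f,a_g\in(0,1)$ with $a_fa_g>1/\sqrt2$. There exist*

- *a bounded closed convex subset $C$ of a separable Hilbert space,*
- *an $L$-smooth semistrictly quasiconvex function $\varphi_1$ on $C$ with $U_{\varphi_1}\ne\emptyset$,*
- *affine contractions $f,g$ with constants $a_f,a_g$,*
- *points $x_1,y_1\in C$ and a sequence $\{\alpha_n\}\subseteq[0,1]$ satisfying* (i),

*such that the sequence $\{x_n\}$ given by (5) with $\varphi_2=0$, $\mu_n=1$ and $\lambda_n^i=1/L$ does not converge, even weakly. Likewise, (19) can fail to converge weakly for every $a\in(1/\sqrt2,1)$.*

*Proof* *Step 1: the arc.* Write $a_fa_g=\sin\omega$ with $\pi/4<\omega<\pi/2$; for the last assertion, write $a=\sin\omega$. Choose $\beta\in(0,\frac12)$ with $\omega+\beta\pi/2>\pi/2$, and put $N=2/\beta>4$.

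Let $H=\ell^2(\mathbb C)\oplus\mathbb R\mathbf e$, regarded as a real Hilbert space, with $\|\mathbf e\|=1$. With $\kappa_j=\kappa_j(\beta)$, define unit vectors $\gamma_t,\nu_t$ and affine functions $\delta_t$ by
$$\gamma_t=\big(\sqrt{\kappa_j}\,e^{\mathrm ijt}\big)_{j\ge1},\qquad\nu_t=-e^{-\mathrm i\omega}\gamma_t,\qquad\delta_t(x)=\langle\nu_t,\gamma_t-x\rangle.$$
Let $\Psi$ be the linear map that multiplies $\ell^2(\mathbb C)$ by $1-e^{-\mathrm i\omega}\cos\omega$ and annihilates $\mathbf e$. Then $\|\Psi\|=\sin\omega$ and $\Psi\gamma_t-\gamma_t=(\cos\omega)\nu_t$.

For $h=t-s\in(0,\pi)$, (10) gives $\|\gamma_t-\gamma_s\|^2=2\operatorname{Re}(1-e^{\mathrm ih})^\beta$ and
$$\delta_t(\gamma_s)=-\big(2\sin\tfrac h2\big)^\beta\cos\big(\omega+\beta\tfrac{\pi-h}2\big),\qquad\delta_s(\gamma_t)=-\big(2\sin\tfrac h2\big)^\beta\cos\big(\omega-\beta\tfrac{\pi-h}2\big).$$
Hence there are $\tau,A\in(0,\frac12]$ such that, for $-\tau\le s\le t\le\tau$,

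$$2Ah^\beta\le\delta_t(\gamma_s)\le h^\beta,\quad2Ah^\beta\le-\delta_s(\gamma_t)\le h^\beta,\quad\|\nu_t-\nu_s\|=\|\gamma_t-\gamma_s\|\le\sqrt2\,h^{\beta/2}.\tag{20}$$

We also use the following identity, valid for all $s$ and $t$:

$$\delta_t(x)=\delta_s(x)+\delta_t(\gamma_s)+\langle\nu_t-\nu_s,\gamma_s-x\rangle.\tag{21}$$

*Step 2: a quasiconvex function.* Define $B_t(x)=\|x-\gamma_t\|^2/\delta_t(x)$ if $\delta_t(x)>0$. Put $B_t(\gamma_t)=0$, and $B_t=+\infty$ elsewhere. This is the closed perspective of the squared norm composed with an affine map, so it is convex and lower semicontinuous. Moreover, $B_t(x)\ge\|x-\gamma_t\|$.

Put $\Lambda=4/A$ and $\vartheta=(N-4)/2$. Choose an integer $m>4N$ so large that $\varepsilon=4N/(m-4N)$ satisfies $(2N+4)\varepsilon\le\vartheta$. Define
$$G(c,x)=\int_c^\tau(t-c)^3\big(B_t(x)-\Lambda\big)_+^m\,dt,\qquad\psi(x)=\min\{c\in[-\tau,\tau]:G(c,x)\le1\}.$$
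The minimum exists because $G(\cdot,x)$ is nonincreasing, is right continuous by monotone convergence, and vanishes at $\tau$. For $c\in[-\tau,\tau)$, the set $\{\psi\le c\}=\{G(c,\cdot)\le1\}$ is convex and bounded, and it is closed by Fatou's lemma.

We claim that, for $c<\tau$,

$$G(c,x)<\infty\ \Longrightarrow\ \delta_t(x)>0\ \text{ for all }t\in[c,\tau],\ \text{ unless }t=c\text{ and }x=\gamma_c.\tag{22}$$

Indeed, $\delta_t(x)\ge0$ for almost every $t\in[c,\tau]$, and hence for every such $t$. By (20), this excludes $x=\gamma_s$ with $s>c$. If $\delta_s(x)=0$ and $x\ne\gamma_s$, then (20) and (21) give $B_t(x)\gtrsim|t-s|^{-\beta/2}$ near $s$. The integral then diverges, since $m\beta/2>4$. This proves (22).

Let $\psi(x')<c<\tau$. Then $\delta_t(x')>0$ on $[c,\tau]$, and
$$G(c,x')\le\Big(\frac{\tau-c}{\tau-\psi(x')}\Big)^3G(\psi(x'),x')<1.$$
Since $G(c,\cdot)$ is continuous near $x'$, we have $\psi\le c$ near $x'$. Thus $\Omega=\{\psi<\tau\}$ is open, and $\psi$ is continuous on $\Omega$.

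If in addition $\psi(x)=c$ and $w=x+\theta(x'-x)$ with $0<\theta\le1$, then $G(c,w)<1$ and $\delta_t(w)>0$ on $[c,\tau]$. Hence $G(\cdot,w)$ is continuous near $c$, and $\psi(w)<c$. So $\psi$ satisfies the implication in Definition 1(b) on $\Omega$.

Now let $\|x-\gamma_s\|\le Ah^\beta$, where $h>0$ and $[s-h,s+h]\subset(-\tau,\tau)$. By (20), $\delta_{s-h}(x)<0$, so $\psi(x)>s-h$. For $t\ge s+h$, we have $\delta_t(x)\ge A(t-s)^\beta$ and $\|x-\gamma_t\|\le2(t-s)^{\beta/2}$. Thus $B_t(x)\le\Lambda$, and $G(s+h,x)=0$. We have proved that

$$|\psi(x)-s|\le\big(\|x-\gamma_s\|/A\big)^{1/\beta}\tag{23}$$

for $x$ near $\gamma_s$, uniformly for $s$ in compact subsets of $(-\tau,\tau)$. In particular, $\psi(\gamma_s)=s$ and $\nabla\psi(\gamma_s)=0$.

*Step 3: smoothness.* Put $C=\{\psi\le\tau/2\}$ and $r(x)=\|x-\gamma_{\psi(x)}\|$. Let $c=\psi(x)\in(-\tau,\tau)$ and $r=r(x)>0$. By (22), $G$ is $C^2$ near $(c,x)$. Minimality of $c$ gives $G(c,x)=1$, and hence $\partial_cG(c,x)<0$. By the implicit function theorem, $\psi$ is $C^2$ near $x$.

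We estimate its derivatives for $c\in[0,\tau/2]$, with constants independent of $x$. Note that $r$ is bounded on $C$. Write $r_t=\|x-\gamma_t\|$ and $J=\{t\in[c,\tau]:B_t(x)>\Lambda\}$.

Let $h=t-c>0$, and suppose that $\min\{r,r_t\}\le\frac A2h^{\beta/2}$. Apply (21) with base point $\gamma_c$ or $\gamma_t$, whichever is closer to $x$. Using (20) and $\delta_c(x)\ge0$, we get $\delta_t(x)\ge Ah^\beta$. Also $r_t\le2h^{\beta/2}$, so $t\notin J$. Since $|r_t-r|\le\sqrt2\,h^{\beta/2}$, it follows that

$$t-c\lesssim r^N\quad\text{and}\quad r_t\asymp r\qquad(t\in J).\tag{24}$$

As $G(c,x)=1$, this gives $|\partial_cG(c,x)|\gtrsim r^{-N}$.

Let $B=B_s(x)>\Lambda$ be the maximum of $B_t(x)$ on $[c,\tau]$. Then $\delta_s(x)\le\min\{r_s,r_s^2\}$. Put
$$h_0=\Big(\frac{\tau\,\delta_s(x)}{4r_s}\Big)^N,\qquad\text{so that}\quad h_0\asymp(r/B)^N\quad\text{and}\quad h_0\le\tau/4.$$
For $t\in[c,\tau]$ with $|t-s|\le h_0$, (20) and (21) give $\delta_t(x)\le2\delta_s(x)$ and $r_t\ge r_s/2$. Hence $B_t(x)\ge B/8$ on a subinterval of $[c,\tau]$ of length $h_0$. If $B\ge16\Lambda$, then $G(c,x)=1$ yields $h_0^4B^m\lesssim1$. If $B<16\Lambda$, this bound is trivial. Therefore

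$$h_0^4B^m\lesssim1,\qquad\text{and so}\qquad B\lesssim r^{-\varepsilon}.\tag{25}$$

For $k,l\in\{0,1,2\}$, use $y^{m-l}\le1+y^m$ for $y\ge0$ and split the integral at $c+h_0$. By (25) and $G(c,x)=1$,
$$\int_J(t-c)^{3-k}\big(B_t(x)-\Lambda\big)^{m-l}\,dt\lesssim h_0^{-k}.$$
Direct differentiation, together with $\delta_t\le r_t$, gives
$$\nabla B_t=\frac{B_t}{\delta_t}\Big(\nu_t+\frac{2(x-\gamma_t)}{B_t}\Big),\qquad\|\nabla B_t\|\le\frac{3B_t}{\delta_t},\qquad\|\nabla^2B_t\|\le\frac{8B_t}{\delta_t^2}.$$
On $J$ we have $1/\delta_t=B_t/r_t^2\lesssim Br^{-2}$. Consequently,
$$\|\partial_c^k\nabla^lG\|\lesssim(B^Nr^{-N})^k(B^2r^{-2})^l\qquad(k+l\le2).$$
Differentiating $G(\psi(x),x)=1$ gives
$$\|\nabla\psi\|=\frac{\|\nabla G\|}{|\partial_cG|},\qquad\|\nabla^2\psi\|\le\frac{\|\nabla^2G\|+2\|\partial_c\nabla G\|\,\|\nabla\psi\|+|\partial_c^2G|\,\|\nabla\psi\|^2}{|\partial_cG|}.$$
Hence, by (25),

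$$\|\nabla\psi(x)\|\lesssim B^2r^{N-2}\lesssim r^{2+\vartheta},\qquad\|\nabla^2\psi(x)\|\lesssim B^{2N+4}r^{N-4}\lesssim1.\tag{26}$$

Furthermore, $\nabla\psi(x)$ is the integral of $\nu_t+2(x-\gamma_t)/B_t$ against a positive measure on $J$, of some total mass $\Pi>0$. By (20), (24) and $\Lambda\ge8$,

$$\nabla\psi(x)=\Pi\big(\nu_c+O(r)\big),\qquad|\langle\nabla\psi(x),\mathbf e\rangle|\le\tfrac14\Pi\,|\langle x,\mathbf e\rangle|.\tag{27}$$

Define $\varphi=(\psi_+)^3$, which is differentiable on $\Omega$. By (23) and (26), $\nabla\varphi$ is continuous on $C$, vanishes on the closed set $\{x\in C:r(x)=0\}$, and has a bounded derivative on the rest of $C$. Cutting any segment in $C$ at its first and last points in that set shows that $\nabla\varphi$ is $L$-Lipschitz on $C$ for some $L$. By Step 2, $\varphi$ is semistrictly quasiconvex on $C$, and $\gamma_0\in U_\varphi$.

*Step 4: local steering.* Put
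$$\varphi_1=\varphi,\qquad g(x)=a_gx+(1-a_g)\gamma_0,\qquad f=\Psi\circ g^{-1},\qquad p_t=(\gamma_t,g(\gamma_t)).$$
The contraction constants are $a_f$ and $a_g$, and $g(C)\subseteq C$. For $0<t<\tau/2$, (22) gives $S_\varphi(t^3)\subseteq\{\delta_t\ge0\}$. Since $f(g(\gamma_t))-\gamma_t=(\cos\omega)\nu_t$, (6) shows that $p_t=p(t^3,0)$, in the notation of Theorem 1.

For (19), take instead $f=g=\Psi$, $\varphi_2=\varphi$ and $p_t=(\gamma_t,\gamma_t)=p(t^3,t^3)$, and use only states with $y=x$. The rest of the proof covers both cases.

Let $I=[\tau/8,\tau/4]$.

**Claim.** *For every sufficiently small $\rho>0$ there is $\eta\in(0,\rho]$ with the following property. Let $t\in I$ and $z_1\in C\times C$, with $\|z_1-p_t\|\le\eta$ and $\langle x_1,\mathbf e\rangle>0$. Then there are weights $0\le\alpha_n\le2\rho/\cos\omega$ with $\sum\alpha_n=\infty$, such that $\langle x_n,\mathbf e\rangle>0$ for all $n$ and $z_n\to p_t$.*

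Consider a state $z=(x,y)$ with $\|z-p_t\|\le\rho$ and $\langle x,\mathbf e\rangle>0$. Then $r(x)>0$. Put $u=\nabla\varphi(x)/L$ and $\bar\alpha=2\|u\|/\cos\omega$. By (20), (23) and (27), uniformly as $\rho\to0$,
$$r(x)=o(1),\qquad0<\|u\|\le\rho,\qquad u=\|u\|(\nu_t+o(1)),\qquad f(y)-x=(\cos\omega)\nu_t+o(1).$$
For $0\le\alpha\le\bar\alpha$, the point $x^+=x+\alpha(f(y)-x)-u$ lies in $C$ by (23), so it is the next iterate. Since $\langle f(y),\mathbf e\rangle=0$, (27) gives

$$\langle x^+,\mathbf e\rangle\ge(1-\alpha-\|u\|)\langle x,\mathbf e\rangle>0.\tag{28}$$

At the two endpoints,

$$x^+-x=-\|u\|(\nu_t+o(1))\ \ \text{if }\alpha=0,\qquad x^+-x=\|u\|(\nu_t+o(1))\ \ \text{if }\alpha=\bar\alpha.\tag{29}$$

By (7), the first choice lowers $\varphi$ and the second raises it.

We choose the weights as follows. If some $\alpha\in[0,\bar\alpha]$ gives $\varphi(x^+)=t^3$, take it. Otherwise take $0$ when $\varphi(x)>t^3$, and $\bar\alpha$ when $\varphi(x)<t^3$. By the intermediate value theorem, the values move monotonically towards $t^3$ without passing it, and remain there once they reach it.

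We check that the orbit stays within $\rho$ of $p_t$. Let $t_-\le t_+$ be the numbers $t$ and $\psi(x_1)$ in increasing order. Apply (16) with $q=p_{t_-}$ and $q'=p_{t_+}$. As long as $\|z_n-p_t\|\le\rho$, (26) gives $\alpha_n=o(1)\,r(x_n)^2$, and (20) gives $r(x_n)^2\le2W_n+4(t_+-t_-)^\beta$. Thus, for small $\rho$ and a constant $M'$,

$$W_{n+1}\le\big(1-(1-a)\alpha_n\big)W_n+M'\alpha_n(t_+-t_-)^{\beta/2}.\tag{30}$$

It follows that $W_{n+1}\le\max\{W_1,\,M'(t_+-t_-)^{\beta/2}/(1-a)\}$. By (23), this bound and $\|q-p_t\|$ tend to $0$ as $\eta\to0$, uniformly in $t\in I$. For small $\eta$, induction therefore gives $\|z_n-p_t\|\le\rho$ for all $n$.

Next, write $u_n=\nabla\varphi(x_n)/L$. We have $\sum\|u_n\|=\infty$. Otherwise $\{x_n\}$ would converge to a zero of $\nabla\varphi$ within $\rho$ of $\gamma_t$. By (28), this zero would have a positive $\mathbf e$-coordinate, which is impossible by (27).

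Hence the value $t^3$ is reached after finitely many steps. If it were not, the same endpoint in (29) would be used at every step, and $\langle x_n,\nu_t\rangle$ would be unbounded.

From then on $\varphi(x_{n+1})=\varphi(x_n)$, so (8) gives $\|x_{n+1}-x_n\|\lesssim\alpha_n$, and therefore $\|u_n\|\lesssim\alpha_n$. Thus $\sum\alpha_n=\infty$. For these indices, (30) holds with $t_-=t_+=t$, and it gives $z_n\to p_t$. The claim is proved.

*Step 5: divergence.* Choose small $\rho_j\downarrow0$, with corresponding $\eta_j$. Since $t\mapsto p_t$ is uniformly continuous on $I$, we can sweep back and forth across $I$ with finer and finer meshes. This gives targets $t_k\in I$ and indices $j(k)\to\infty$ such that each endpoint of $I$ occurs infinitely often and
$$\|p_{t_{k+1}}-p_{t_k}\|\le\eta_{j(k+1)}/2.$$

Start within $\eta_{j(1)}$ of $p_{t_1}$, with $\langle x_1,\mathbf e\rangle>0$. At stage $k$, follow the claim with $t_k$ and $\rho_{j(k)}$. End the stage when the state is within $\eta_{j(k+1)}/2$ of $p_{t_k}$ and the weights used in the stage sum to at least $1$.

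The resulting weights satisfy (i). The distinct points $\gamma_{\tau/8}$ and $\gamma_{\tau/4}$ are both strong cluster points of $\{x_n\}$. □

## 4 Application

Let $H_2$ be a second real Hilbert space and $Q\subseteq H_2$ a nonempty closed convex set. The split feasibility problem of Censor and Elfving [20] asks for $x\in C$ with $Ax\in Q$, where $A:H\to H_2$ is bounded and linear. We replace $A$ by a *linear-fractional mapping*
$$R(x)=\frac{Ax+b}{\pi(x)},\qquad\pi(x)=\langle w,x\rangle+d,\qquad\inf_C\pi>0,$$
where $b\in H_2$, $w\in H$ and $d\in\mathbb R$. The squared residual is then nonconvex in general, but the following well-known fact applies.

**Proposition 1** *Let $h:H_2\to\mathbb R$ be convex with a Lipschitz gradient, and suppose that $C$ is bounded or $w=0$. Then $\varphi=h\circ R$ is pseudoconvex on $C$ and $L$-smooth on $C$ for some $L$.*

*Proof* We have $R'(x)\xi=(A\xi-\langle w,\xi\rangle R(x))/\pi(x)$, from which smoothness follows. Also, $R'(x)(y-x)=\frac{\pi(y)}{\pi(x)}(R(y)-R(x))$. Convexity of $h$ now gives
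$$\langle\nabla\varphi(x),y-x\rangle\le\frac{\pi(y)}{\pi(x)}\big(\varphi(y)-\varphi(x)\big).\qquad\square$$

**Theorem 3** *Let $R_1,R_2$ be linear-fractional mappings as above. Suppose that $C$ is bounded or that both denominators are constant. Assume that $\Gamma_i=\{x\in C:R_i(x)\in Q\}\ne\emptyset$, and put*
$$\varphi_i(x)=\tfrac12\|(I-P_Q)R_i(x)\|^2.$$
*Let $L_i>0$ be a Lipschitz constant of $\nabla\varphi_i$ on $C$, let $f,g$ be contractions, and assume* (i) *and* (ii). *Then the sequences (5) converge strongly to $x^*=P_{\Gamma_1}f(y^*)$ and $y^*=P_{\Gamma_2}g(x^*)$.*

*Proof* The function $\frac12\operatorname{dist}(\cdot,Q)^2$ is convex, and its gradient $I-P_Q$ is nonexpansive. By Proposition 1, each $\varphi_i$ is smooth and pseudoconvex on $C$. Since $U_{\varphi_i}=\Gamma_i$, Theorem 1 applies. □

For $R_i=A_i$, this is the problem treated in [5, Theorem 2].

## 5 Examples

**Example 1** (The inner projection must be removed) Let $C=[0,1]^2$ and
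$$\varphi_1(\xi,w)=\varphi_2(\xi,w)=\frac{\xi}{1+w},\qquad f=g\equiv(1,0).$$
The objective is pseudoconvex by Proposition 1, and it is $3$-smooth on $C$. Its solution set is $\{0\}\times[0,1]$, so (4) gives $x^*=y^*=(0,0)$.

Take $\mu_n=1$, $\lambda_n^i=\frac12$, $\alpha_n=\frac1{n+3}$ and $x_1=y_1=(0,1)$. Then Algorithm 2 gives $x_n=y_n=\big(0,\frac3{n+2}\big)\to(0,0)$.

Now run Algorithm 1 from any starting points, with any parameters admitted in [5] for $L_i=3$. Suppose that $x_n=(\xi_n,w_n)\to(0,0)$. Put $k_n=1/(1-s_n^1)\in(1,2)$. For large $n$,
$$T_n^1x_n=\Big((1-k_n)\xi_n,\ w_n+\frac{k_n\lambda_n^1\xi_n}{(1+w_n)^2}\Big),$$
and the outer projection does not decrease either coordinate. Since $k_n\lambda_n^1\to\frac23$, we eventually have
$$\xi_{n+1}\ge\xi_n+\mu_n(\alpha_n-2\xi_n),\qquad w_{n+1}\ge w_n+\mu_n\big(\tfrac12\xi_n-\alpha_nw_n\big).$$
Thus $\xi_n+4w_n$ increases by at least $\mu_n\alpha_n(1-4w_n)$ at each step, and so tends to infinity. This is a contradiction. Hence Algorithm 1 does not converge to the pair (4).

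**Example 2** (Demiclosedness can fail) Let $H=\mathbb R\times\ell^2$ and
$$h(w)=\Big(\frac{1-\|w\|^2}{1+\|w\|^2}\Big)^2+\sum_{j\ge1}\frac{w_j^2}j,\qquad\varphi(s,w)=u^3+u\,h(w)^2,\quad u=s+K\|w\|^2.$$
The function $h$ is positive and has a bounded Hessian, so $\|\nabla h\|^2\lesssim h$.

Let $V(c,h)$ be the real root of $V^3+Vh^2=c$. Then $\partial_hV=-2Vh/(3V^2+h^2)$ is bounded, and $|\partial_h^2V|\lesssim1/h$. Hence the Hessian of $w\mapsto V(c,h(w))$ is bounded uniformly in $c$. For large $K$, all the sets
$$\{\varphi\le c\}=\{s\le V(c,h(w))-K\|w\|^2\}$$
are therefore convex.

If $\varphi(y)<\varphi(x)$, a ball about $y$ lies in $\{\varphi\le\varphi(x)\}$. Since $\partial_s\varphi>0$, it follows that $\langle\nabla\varphi(x),y-x\rangle<0$. Let $C$ be the closed ball of radius $K+2$ about the origin. Then $\varphi$ is smooth and pseudoconvex on $C$, and it attains its minimum there by weak compactness. So Theorem 1 applies.

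However, with $e_j$ the unit vectors of $\ell^2$,
$$\nabla\varphi(-K,e_j)=j^{-2}(1,2Ke_j)\to0,\qquad(-K,e_j)\rightharpoonup(-K,0),$$
and $(-K,0)$ is not stationary. Thus $I-P_C(I-\lambda\nabla\varphi)$ is not demiclosed at zero for any $\lambda>0$, and the weak continuity assumption of [11, 12] fails.

## Conclusion

1. Under (i) and (ii), Algorithm 2 reaches the limit (4) for all smooth pseudoconvex objectives that have minimizers. Algorithm 1 does not.
2. For smooth semistrictly quasiconvex objectives that have minimizers, Algorithm 2 converges strongly to stationary points under (i), (ii) and any one of (A), (B), (C).
3. The constant $1/\sqrt2$ in (C) and in Corollary 1 is sharp over all weights satisfying (i). We do not know whether it remains sharp for weights of bounded variation, or whether the Sard assumption in (C) can be dropped.
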